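# Online Matrix Completion with Side Information in Linear Memory and Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the memory and time needed to predict the entries of a binary matrix online when its rows and columns carry arbitrary side information. Herbster, Pasteris and Tse showed that $\tilde O(\mathcal D/\gamma^2)$ mistakes suffice, where $\gamma$ is the margin and $\mathcal D$ is the quasi-dimension. With side information in $\mathbb R^d$, their algorithm stores and diagonalizes a matrix with $\Theta(d^2)$ entries. We obtain the same bound, up to logarithmic factors, from a randomized network of $\tilde O(\gamma^{-8})$ Widrow–Hoff regressors. The bound holds for every sequence fixed in advance. At constant margin the algorithm uses $\tilde O(d)$ bits, and its time per trial is nearly linear in the number of nonzero features. It also has a regret bound and runs with any pair of kernels. We then show that randomization is necessary: a deterministic algorithm with $\tilde O(\mathcal D)$ mistakes needs $\tilde\Omega(d^2)$ bits, even for matrices with two row classes and two column classes. Against an adaptive adversary, a further factor of $\tilde O(\sqrt{\mathcal D}/\gamma)$ in time and memory suffices.

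## 1 Introduction

In online matrix completion with side information, each trial presents a row and a column, each described by a feature vector. The learner predicts the sign of the corresponding entry and then sees it. For example, the rows may be viewers described by their profiles, and the columns films described by their metadata. No assumption is made on how the features or the queries are generated.

Herbster, Pasteris and Tse [1] bounded the mistakes for this problem by $\tilde O(\mathcal D/\gamma^2)$. The quasi-dimension $\mathcal D$ is the *sum* of a row complexity and a column complexity. A perceptron with the tensor product kernel pays their *product*, which can be of order $\mathcal D^2$. The improvement comes from the Matrix Exponentiated Gradient algorithm [2, 3], and it is expensive. With features in $\mathbb R^d$, that algorithm keeps $\Theta(d^2)$ numbers and computes an eigendecomposition at each update, although an example consists of only $2d$ numbers. Gradient descent on a factorization costs little more than reading the example, but its guarantees rely on random data. We ask whether the worst-case bound can be had at that cost.

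Theorem 1 shows that it can. It reduces matrix completion with arbitrary side information to a number of scalar regression problems that depends only on the margin and on the logarithm of the horizon. Theorem 3 shows that no deterministic algorithm can do the same, even when the matrix has rank one. Theorem 4 shows that randomization still gives a polynomial saving when the adversary reacts to the predictions. The table lists the cost of $\tilde O(\mathcal D)$ mistakes at constant margin, with dense features in $\mathbb R^d$ and $\mathcal D=O(d)$.

| Learner | Adversary | Memory | Time per trial |
|---|---|---|---|
| Deterministic [1] | any | $O(d^2)$ numbers | $O(d^3)$ |
| Every deterministic learner (Theorem 3) | any | $\tilde\Omega(d^2)$ bits | |
| Randomized (Theorem 4) | adaptive | $\tilde O(d^{3/2})$ bits | $\tilde O(d^{3/2})$ |
| Randomized (Theorem 1) | oblivious | $\tilde O(d)$ bits | $\tilde O(d)$ |

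The last row is optimal up to logarithmic factors. The overheads are large polynomials in $1/\gamma$ and $\log T$, so our results concern the order of growth rather than practical speed.

After discussing related work, we fix notation in Section 2. Section 3 gives the algorithms and their guarantees. Section 4 treats latent block structure and states the lower bound. Section 5 covers adaptive adversaries and general convex losses. The proofs are in the appendices.

### Related literature

Regret and mistake bounds for online matrix completion without side information were given in [4, 5]. The quasi-dimension was introduced in [1]. Its mistake bound was improved by a logarithmic factor in [6], with an algorithm that solves a log-determinant program at each update. For similarity prediction on a graph, [7] gave a near-optimal bound in cubic time and a quadratically weaker bound in polylogarithmic time.

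Matrix exponentials can be sketched [8, 9, 10]. These methods still multiply by the cumulative gradient matrix, so they must store that matrix or the past examples. We borrow from [8] the use of Gaussian vectors to estimate a quadratic form. Factorized gradient methods have been analyzed under random sampling and incoherence, both without [11] and with [12] side information.

The closest result is that of Buzaglo, Garber, Hazan and Shamir [13]. They show that Oja's algorithm with a random step size has nearly optimal regret for online PCA in linear memory. Their proof extends the step size to the complex plane. Our Lemma 8 uses the same principle, in a form suggested by the multivariate Golden–Thompson inequality of Sutter, Berta and Tomamichel [14].

The theorem of [13] concerns linear gains that are independent of the learner's randomness, and it does not apply here for two reasons. First, whether a classifier updates depends on its own prediction, so its gains depend on its randomness even when the data do not. Second, a rank-one iterate of trace $\mathcal D$ may predict values as large as $\mathcal D$, whereas the bound of [1] relies on control of the size of the predictions. The cascade of Section 3 is our means of overcoming both problems.

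Lemma 6 is the $H^\infty$ inequality for the Widrow–Hoff update [15]. Ordering learners so that each depends only on its predecessors is familiar from online boosting, and Algorithm 2 is the online boost-by-majority scheme of [16, 17]. Theorem 4 adapts the privacy-based method of [18].

Quadratic memory lower bounds are known for finding linear separators [19] and for learning sparse classifiers over quadratic features [20]. Those bounds also hold for randomized algorithms. Deterministic and randomized memory are compared for the experts problem in [21].

## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$ and $[x]_+=\max(x,0)$, and $[\text{pred}]$ for the indicator of a predicate. The concatenation of two vectors is $[p;q]$. The Frobenius norm is $\|\cdot\|_F$, and $G^+$ is the pseudoinverse of $G$. Logarithms are natural. The notation $\tilde O,\tilde\Omega$ hides powers of $\log(dT/\gamma)$, where $T\ge2$ is a known bound on the number of trials. Instances and comparators are real, but our weight vectors are complex. We extend $\langle\cdot,\cdot\rangle$ bilinearly, and $\|\cdot\|$ is the usual Hermitian norm.

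**Side information.** Row $i$ has a feature vector $\phi(i)$ and column $j$ has a feature vector $\psi(j)$. These lie in the unit balls of two real Hilbert spaces. They are given either explicitly or through kernels, and need not be known before they are queried. On trial $t$ the learner receives $(i_t,j_t)$, predicts $\hat y_t\in\{-1,1\}$, and receives $y_t\in\{-1,1\}$. The set of mistaken trials is $\mathbb M$.

**Quasi-dimension.** A *$(\gamma,\mathcal D)$-factorization* of a real $m\times n$ matrix $V$ is a pair of linear maps $A,B$ into a common Euclidean space such that, for all $i$ and $j$,
$$
\|A\phi(i)\|=\|B\psi(j)\|=1,\qquad \langle A\phi(i),B\psi(j)\rangle=\gamma V_{ij},\qquad \|A\|_F^2+\|B\|_F^2\le\mathcal D .
$$
The least such $\mathcal D$ is the quasi-dimension of [1]. To see this, let $\mathbf M$ be a positive definite side information matrix, put $\mathcal R_{\mathbf M}=\max_i(\mathbf M^{-1})_{ii}$, and take $\phi(i)=\mathbf M^{-1/2}e_i/\sqrt{\mathcal R_{\mathbf M}}$. The map that sends each $\phi(i)$ to the $i$th row of $\hat P$ has $\|A\|_F^2=\mathcal R_{\mathbf M}\operatorname{tr}(\hat P^\top\mathbf M\hat P)$. The columns are treated in the same way.

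A sequence is *$(\gamma,\mathcal D)$-realizable* if some $V$ with such a factorization has $y_tV_{i_tj_t}\ge1$ on every trial.

We use the embedding of [1]. Put
$$
x_t:=\tfrac1{\sqrt2}[\phi(i_t);\psi(j_t)],\qquad Z:=(A\ \ B),\qquad q_t:=\|Zx_t\|^2 .
$$
Then
$$
\|x_t\|\le1,\qquad \|Z\|_F^2\le\mathcal D,\qquad q_t=1+\gamma V_{i_tj_t}\in[0,2]. \tag{1}
$$

## 3 Matrix Completion with Vector Updates

Our building block is a *chain* of Widrow–Hoff regressors, each trained to reproduce the output of the one below it. A chain has a multiplier $\omega\in\mathbb C\setminus\{0\}$, noise values $\xi_{b,t}$, and *gates* $c_{b,t}\in\{-1,0,1\}$. Level $0$ has output $s_{0,t}:=\xi_{0,t}$ and gate $c_{0,t}:=0$. Each level $b\ge1$ holds a vector, initially $w_{b,1}=0$, and follows
$$
s_{b,t}:=\langle w_{b,t},x_t\rangle+\xi_{b,t},\qquad
w_{b,t+1}:=w_{b,t}+\big(\omega^{c_{b-1,t}}s_{b-1,t}-s_{b,t}\big)x_t . \tag{2}
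$$
The outputs on trial $t$ do not depend on the gates of that trial. Labels enter only through the gates.

---

**Algorithm 1** Predicting a binary matrix with a cascade of regressors.

**Parameters:** Horizon $T\ge2$, margin $\gamma\in(0,1]$, learning rate $\eta\in(0,\frac18]$.

**Initialization:** Set
$$
\lambda:=\log(T/\eta),\qquad K:=\lceil\lambda/\eta^2\rceil,\qquad R:=\lceil16\eta^{-2}\log(2KT^2)\rceil .
$$
Let $\Omega$ consist of the $(2K+1)$th roots of unity, each multiplied by $e^{\eta/2}$. For every $a\in[K]$, $r\in[R]$ and $\omega\in\Omega$, create a chain with levels $0,\dots,a$, multiplier $\omega$ and noise $\xi^{a,r}$. The noise values are independent $N(0,\eta^2)$ variables, drawn on the trial that uses them. The chains with top level $a$ form *bank $a$*. All chains share the same gates.

**For** $t=1,2,\dots$

- Receive $(i_t,j_t)$ and compute the outputs of all chains on $x_t$.
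- For each $a\in[K]$, let $\hat p_{a,t}$ be the mean of $|s_{a,t}|^2$ over the chains of bank $a$.
- Draw $a$ uniformly from $[K]$ and $Y$ uniformly from $(-\gamma,\gamma)$. Predict $\hat y_t=\operatorname{sign}(\hat p_{a,t}-1-Y)$.
- Receive $y_t$. For each $a\in[K]$, set $c_{a,t}:=y_t\,[\,y_t(\hat p_{a,t}-1)<\gamma\,]$.
- Update all chains by (2).

---

The analysis views a chain as a function of $\omega$. When $|\omega|=1$, the levels cannot increase the energy of a signal. When $\omega=1$, a linear signal $\langle u,x_t\rangle$ passes through without loss. If the gates correlate with $\langle u,x_t\rangle^2$, these two facts force exponential amplification somewhere on the circle $|\omega|=e^{\eta/2}$. The noise excites every signal, so this amplification would appear in the predictions. But a gate amplifies only when the prediction is below $2$. The gates therefore cannot correlate much with any comparator.

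The gates of level $a$ affect only higher levels. Hence the noise of bank $a$ is independent of every gate that this bank uses, although all the gates depend on the learner's own predictions.

For the realizable case we boost Algorithm 1. This also makes the updates rare.

---

**Algorithm 2** The conservative version.

**Parameters:** Horizon $T\ge2$, margin $\gamma\in(0,1]$.

**Initialization:** Create $J:=2\lceil4\log T\rceil+1$ independent copies of Algorithm 1 with $\eta=\gamma/88$. Define
$$
\Phi_h(e):=\Pr\big(e+\operatorname{Bin}(J-h,\tfrac14)>J/2\big).
$$

**For** $t=1,2,\dots$

- Predict the majority vote of the copies, and receive $y_t$.
- Let $e_{h,t}$ be the number of copies among the first $h$ that erred.
- For each $h\in[J]$, let copy $h$ update with probability
$$\theta_{h,t}:=\Phi_h(e_{h-1,t}+1)-\Phi_h(e_{h-1,t}).$$
Otherwise copy $h$ discards the trial.

---

**Theorem 1.** *Consider any sequence of $T'\le T$ trials that is fixed in advance.*

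*For every matrix $V$ with a $(\gamma,\mathcal D)$-factorization, Algorithm 1 has the **regret** bound*
$$
\mathbb E|\mathbb M|\le\frac12\sum_{t}[1-y_tV_{i_tj_t}]_+ +\frac{9\,\mathcal D\log(T/\eta)}{\gamma\eta}+\frac{22\,\eta T'}{\gamma}+1. \tag{3}
$$
*It maintains $O(\eta^{-8}\log^4(T/\eta))$ vectors.*

*If the sequence is $(\gamma,\mathcal D)$-**realizable**, then Algorithm 2 satisfies*
$$
\mathbb E|\mathbb M|=O\Big(\frac{\mathcal D}{\gamma^2}\log^2\frac T\gamma\Big). \tag{4}
$$
*It maintains $O(\gamma^{-8}\log^5(T/\gamma))$ vectors. The expected number of trials on which it updates is $O(\mathcal D\gamma^{-2}\log^3(T/\gamma))$.*

For a sign matrix $V$, the first term of (3) is the number of mistakes of $V$. Taking $\eta=\min\{\frac18,\sqrt{\mathcal D\log T/T}\}$ gives regret $O(\gamma^{-1}\sqrt{\mathcal DT\log T})$. This is the bound of [1] with $\log T$ in place of $\log(m+n)$. If no entry is queried twice, then $\log T\le2\log(m+n)$.

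With that tuning the number of vectors grows like $(T/\mathcal D)^4$. The computational saving in the noisy case is therefore for a fixed accuracy $\epsilon\in(0,1]$. The choice $\eta=\gamma\epsilon/22$ gives regret
$$\epsilon T+O\Big(\frac{\mathcal D}{\gamma^2\epsilon}\log\frac{T}{\gamma\epsilon}\Big)$$
with a number of vectors polynomial in $\log T/(\gamma\epsilon)$. Neither this choice nor Algorithm 2 needs an estimate of $\mathcal D$.

### 3.1 Vectorial and Kernel Side Information

**Proposition 2.** *Let $W$ be the number of vectors maintained by either algorithm.*

1. *Suppose the features lie in $\mathbb R^d$. A trial takes $O(W(1+\operatorname{nnz}(x_t)))$ arithmetic operations, where $\operatorname{nnz}$ counts nonzero coordinates. It suffices to carry $O(Wd\log(dT/\eta))$ bits between trials. With this rounding, the last term of (3) becomes $2$ and (4) still holds.*
2. *Suppose the side information is given by kernels, and $\sigma$ earlier trials have caused updates. A trial takes $2\sigma$ kernel evaluations and $O(W(1+\sigma))$ arithmetic operations.*

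Consider Algorithm 2 at constant margin. In the transductive setting of [1], arbitrary side information matrices give features in $\mathbb R^m$ and $\mathbb R^n$. Once these are computed, a trial costs $\tilde O(m+n)$ instead of $O((m+n)^3)$. In the inductive setting, where [1] report $O(n^4)$ per update for $m=\Theta(n)$, the expected cost of a trial is $\tilde O(\mathcal D)$. Up to logarithmic factors, this is the cost of a kernel perceptron with as many support vectors as the mistake bound.

Linear memory cannot be improved. Take one column, $d$ rows with features $e_1,\dots,e_d$, and independent random entries. Then $\gamma=1$ and $\mathcal D=d+1$. If a learner carries at most $d/2$ bits, an average entry has conditional entropy at least half a bit given its state. By Fano's inequality, it errs on a uniformly random row with probability at least $0.1$ on every trial.

## 4 Latent Block Structure

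A sign matrix is *$(k,\ell)$-biclustered* if its rows fall into $k$ classes, its columns fall into $\ell$ classes, and each entry is determined by the two classes. Such a matrix admits a margin with $1/\gamma^2\le\min(k,\ell)$ [1]. Algorithm 2 therefore needs only $\tilde O(\min(k,\ell)^4)$ vectors, whatever the side information. In community membership prediction, an entry records whether two objects share a class. There one may take $\gamma=1/3$ for any number of classes [1], so polylogarithmically many vectors suffice.

Deterministic learners need quadratic memory already for $k=\ell=2$.

A *deterministic $S$-bit learner* holds one of $2^S$ states between trials. Its prediction is an arbitrary Borel function of the trial number, its state and the two feature vectors. Its next state is an arbitrary Borel function of these and the label. It may know $d$, $T$ and $\mathcal D$, and its running time is unrestricted.

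**Theorem 3.** *Let $N\ge8$ be a power of two, let $L\ge1$ be an integer, and let $d\ge(L+16)N$. Consider a deterministic $S$-bit learner with $S+2\le N^2/L$. There is a sequence of $LN$ trials, with features in the unit ball of $\mathbb R^d$, such that:*

- *the labels are entries of a $(2,2)$-biclustered matrix with a $(1,34N)$-factorization;*
- *the learner makes at least $LN/2$ mistakes.*

*Consequently, let $\alpha\ge1$. If a deterministic learner makes at most $\alpha\mathcal D$ mistakes on all $(1,\mathcal D)$-realizable sequences of length at most $d$, for every $\mathcal D\le2d$, then $S+2=\Omega(d^2/\alpha^3)$.*

The bound of [1] has $\alpha=O(\log d)$ on these sequences. Its quadratic memory is thus necessary for deterministic algorithms, up to logarithmic factors. On the same sequences, Algorithm 2 attains $\alpha=O(\log^2d)$ in expectation with $\tilde O(d)$ bits.

The comparator in Theorem 3 is described by just two vectors, so the difficulty does not lie in storing it. Each block of $N$ trials in the proof is consistent with $N$ independent candidate comparators. A deterministic learner with a small memory retains too little about each candidate to notice that one of them nearly recurs in every block.

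## 5 Adaptive Adversaries and Other Losses

An *adaptive* adversary chooses $(i_t,j_t,y_t)$ after seeing $\hat y_1,\dots,\hat y_{t-1}$, but does not see the learner's state. We call it $(\gamma,\mathcal D)$-realizable if every sequence that it can produce is.

**Theorem 4.** *Given $T$, $\gamma$ and $\mathcal D$, there is an algorithm that satisfies (4) against every $(\gamma,\mathcal D)$-realizable adaptive adversary. At any time it runs $O(\gamma^{-1}\sqrt{\mathcal D}\log^2(T/\gamma))$ copies of Algorithm 2.*

The analysis of the cascade uses neither the product form of $x_t$ nor the hinge loss in an essential way. It applies to any bounded positive semidefinite quadratic form, as in phase retrieval or Mahalanobis metric learning.

**Proposition 5.** *Fix vectors $x_1,\dots,x_T$ of norm at most one and convex $1$-Lipschitz losses $f_t:[0,2]\to\mathbb R$. With a different rule for gates and predictions, the chains of Algorithm 1 produce predictions $\bar p_t\in[0,2]$ such that*
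$$
\mathbb E\sum_t f_t(\bar p_t)-\sum_t f_t(\|Zx_t\|^2)\le\frac{18\|Z\|_F^2\log(T/\eta)}{\eta}+43\eta T+2
$$
*for every $Z$ with $\max_t\|Zx_t\|^2\le2$.*

We leave two questions open. The first is the memory needed against adaptive adversaries. At constant margin and $\mathcal D=\Theta(d)$, our bounds place it between $\Omega(d)$ and $\tilde O(d^{3/2})$. The second is the best exponent of $1/\gamma$ in the number of vectors.

## A Proof of Theorem 1

Subsection A.1 proves inequalities that hold for every array of gates. Subsection A.2 applies them to the gates of Algorithm 1 and obtains (3). Subsection A.3 proves the realizable statement. Sums over $t$ range over $[T']$, and unrestricted sums over levels range over $[K]$.

### A.1 Preliminaries for Proof

Fix the instances and an arbitrary array of gates, and consider a chain with levels $0,\dots,K$. Let $\xi$ be the vector of its $(K+1)T'$ noise values. The recursion (2) is linear in $\xi$, and each level introduces at most one further factor $\omega^{\pm1}$. Hence
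$$
s_{a,t}=\langle\kappa_{a,t}(\omega),\xi\rangle,\qquad \kappa_{a,t}(\omega)=\sum_{h=-K}^{K}\kappa^{(h)}_{a,t}\,\omega^h . \tag{5}
$$
This holds for complex $\xi$ as well. The coefficient vectors depend only on the instances and on the gates of levels below $a$. Define
$$
p_{a,t}:=\frac{\eta^2}{|\Omega|}\sum_{\omega\in\Omega}\|\kappa_{a,t}(\omega)\|^2=\eta^2\sum_{h=-K}^{K}e^{\eta h}\|\kappa^{(h)}_{a,t}\|^2 .
$$
The second equality is Parseval's identity on $2K+1$ points. Thus $p_{a,t}$ is the mean of $|s_{a,t}|^2$ for uniform $\omega\in\Omega$ and fresh $N(0,\eta^2)$ noise, with the gates held fixed. By Cauchy–Schwarz,
$$
\|\kappa_{a,t}(\omega)\|^2\le(2K+1)\,p_{a,t}/\eta^2\qquad\text{whenever }|\omega|=e^{\eta/2}. \tag{6}
$$

**Lemma 6** ([15]). *Let $v_{t+1}=v_t+(z_t-s_t)x_t$, where $s_t=\langle v_t,x_t\rangle$, $z_t\in\mathbb C$ and $\|x_t\|\le1$. Then*
$$
\|v_{T'+1}\|^2+\sum_t|s_t|^2\le\|v_1\|^2+\sum_t|z_t|^2 .
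$$

*Proof.* With $\delta=z_t-s_t$ we have
$$\|v_{t+1}\|^2-\|v_t\|^2\le2\operatorname{Re}(\bar\delta s_t)+|\delta|^2=|z_t|^2-|s_t|^2 .$$
Sum over $t$. ∎

**Lemma 7.** *Let $G_b:=\sum_t(e^{\eta c_{b,t}}-1)p_{b,t}$. Then*
$$
\sum_tp_{a,t}\le3K\eta^2T'+\sum_{1\le b<a}G_b\quad\text{for all }a\in[K],\qquad\text{and}\qquad 0\le3K\eta^2T'+\sum_bG_b .
$$

*Proof.* Take $\omega\in\Omega$ and fresh noise. Level $b$ is a recursion of the form in Lemma 6. It starts at zero, its predictions are $s_{b,t}-\xi_{b,t}$, and its targets are $\omega^{c_{b-1,t}}s_{b-1,t}-\xi_{b,t}$.

The variable $\xi_{b,t}$ has mean zero and is independent of $w_{b,t}$ and $s_{b-1,t}$. The prediction therefore has second moment $\mathbb E|s_{b,t}|^2-\eta^2$, and the target has second moment $e^{\eta c_{b-1,t}}\mathbb E|s_{b-1,t}|^2+\eta^2$. Taking expectations in Lemma 6 and averaging over $\Omega$ gives
$$
\sum_tp_{b,t}\le\sum_tp_{b-1,t}+G_{b-1}+2\eta^2T' .
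$$
We have $p_{0,t}=\eta^2$, $G_0=0$ and $2K+1\le3K$, so the first claim follows by induction. For the second, add $G_K$ to the case $a=K$ and use $\sum_tp_{K,t}+G_K=\sum_te^{\eta c_{K,t}}p_{K,t}\ge0$. ∎

The next lemma takes the place of the quantum relative entropy argument of [1].

**Lemma 8.** *Suppose that $p_{a,t}\le KT$ for all $a$ and $t$. Then for every $Z$, with $q_t=\|Zx_t\|^2$,*
$$
\sum_{a,t}c_{a,t}\,q_t\le\frac{18\lambda}{\eta}\Big(K\|Z\|_F^2+\sum_tq_t\Big).
$$

*Proof.* Both sides are additive over the rows of $Z$, so it suffices to treat one nonzero row $u$. Put
$$u_t:=\langle u,x_t\rangle,\qquad \Gamma:=K\|u\|^2+\sum_tu_t^2 .$$
Run the chain with an arbitrary multiplier $\omega\ne0$ and the deterministic noise $\xi_{b,t}=u_t$ for all $0\le b\le K$. Write $v_{b,t}:=w_{b,t}+u$ and $z_{b,t}:=\omega^{c_{b,t}}s_{b,t}$, so that $z_{0,t}=u_t$. By (2), for $b\ge1$,
$$
v_{b,1}=u,\qquad s_{b,t}=\langle v_{b,t},x_t\rangle,\qquad v_{b,t+1}=v_{b,t}+(z_{b-1,t}-s_{b,t})x_t . \tag{7}
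$$
Define the Laurent polynomial
$$
F(\omega):=\frac1\Gamma\Big(\sum_tu_tz_{K,t}+\sum_b\langle v_{b,T'+1},u\rangle\Big).
$$

*Step 1: the unit circle.* If $|\omega|=1$, then $|z_{b,t}|=|s_{b,t}|$. Apply Lemma 6 to (7) and sum over $b$. The intermediate levels cancel, leaving
$$
\sum_t|z_{K,t}|^2+\sum_b\|v_{b,T'+1}\|^2\le\Gamma .
$$
Cauchy–Schwarz now gives $|F(\omega)|\le1$.

*Step 2: the point $\omega=1$.* By (7),
$$\langle v_{b,T'+1},u\rangle=\|u\|^2+\sum_tu_t(z_{b-1,t}-s_{b,t}).$$
Substituting this into the definition of $F$ and shifting the index of $z$ gives
$$
F(\omega)=1+\frac1\Gamma\sum_{b,t}u_t\,(\omega^{c_{b,t}}-1)\,s_{b,t}. \tag{8}
$$
At $\omega=1$, induction on $t$ shows that $v_{b,t}=u$ and $s_{b,t}=u_t$. Hence
$$
F(1)=1,\qquad F'(1)=\frac1\Gamma\sum_{b,t}c_{b,t}u_t^2 .
$$

*Step 3: the outer circle.* Let $|\omega|=e^{\eta/2}$, so that $|\omega^{c_{b,t}}-1|\le2.1$. We have $\|\xi\|^2\le2K\Gamma$ and $\sum_t|u_t|\le\sqrt{T\Gamma}$. By (5), (6) and the hypothesis,
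$$|s_{b,t}|\le\frac{K\sqrt{3T}}{\eta}\sqrt{2K\Gamma}.$$
Then (8) yields
$$
|F(\omega)|\le1+2.1\sqrt6\,K^{5/2}T/\eta\le6K^{5/2}T/\eta\le34\,\lambda^{5/2}e^{6\lambda}\le e^{9\lambda}.
$$
Here we used $K\le2\lambda/\eta^2$ and $\lambda\ge\log8>2$.

*Step 4: interpolation.* By Hadamard's three circles theorem, the function
$$\mu(\tau):=\log\max_{|\omega|=e^\tau}|F(\omega)|$$
is convex. Steps 1 and 2 give $\mu(0)=0$ and $\mu(\tau)\ge\log|F(e^\tau)|=F'(1)\tau+O(\tau^2)$. By convexity and Step 3,
$$F'(1)\le\frac{\mu(\eta/2)}{\eta/2}\le\frac{18\lambda}{\eta}.$$
Multiplying by $\Gamma$ proves the claim. ∎

### A.2 Proof for the Regret Statement

We now let the gates be random, and define $p_{a,t}$ from the realized gates. Call a gate rule *local* if $c_{a,t}$ is a function of $\hat p_{a,t}$, the fixed data and an independent coin. The rule of Algorithm 1 is local.

**Lemma 9.** *Under a local gate rule, with probability at least $1-1/T$ we have $|\hat p_{a,t}-p_{a,t}|\le\frac23\eta\,p_{a,t}$ for all $a$ and $t$.*

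*Proof.* By (5) and induction on $b$, all gates of level $b$ are determined by the noise of banks $1,\dots,b$ and the coins of levels $1,\dots,b$. The noise of bank $a$ is therefore independent of all gates below level $a$. Condition on those gates.

Now $\hat p_{a,t}$ is the average of $R$ independent copies of a positive semidefinite Gaussian quadratic form with mean $p:=p_{a,t}$. It has the law of $\sum_i\beta_ig_i^2$, where the $g_i$ are independent standard Gaussians, $0\le\beta_i\le p/R$ and $\sum_i\beta_i=p$. In particular, $\|\beta\|_2\le p/\sqrt R$.

By [22, Lemma 1], such a sum deviates from its mean by more than $2\|\beta\|_2\sqrt x+2\|\beta\|_\infty x$ with probability at most $2e^{-x}$. Take $x=R\eta^2/16$. The deviation is then at most $(\eta/2+\eta^2/8)p\le\frac23\eta p$, except with probability $1/(KT^2)$. A union bound over $a$ and $t$ completes the proof. ∎

Let $\mathcal E$ be the event that $|\hat p_{a,t}-p_{a,t}|\le\eta\,p_{a,t}$ for all $a$ and $t$. The slack in Lemma 9 will be used for rounding.

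**Lemma 10.** *Suppose that $\mathcal E$ holds, and that numbers $\pi_{a,t}\in[0,2]$ satisfy $c_{a,t}(\hat p_{a,t}-\pi_{a,t})\le0$. Then $p_{a,t}\le KT$ for all $a$ and $t$. Moreover, for every $Z$ with $q_t=\|Zx_t\|^2\le2$ on all trials,*
$$
\frac1K\sum_{a,t}c_{a,t}(q_t-\pi_{a,t})\le\frac{18\lambda\|Z\|_F^2}{\eta}+43\eta T' .
$$

*Proof.* Dropping indices, we first show that
$$
(e^{\eta c}-1)\,p\le\eta c\pi+4\eta^2 . \tag{9}
$$
This is clear for $c=0$. The other two cases use $\eta\le\frac18$ and $\pi\le2$.

- If $c=1$, then $p\le\pi/(1-\eta)$, and $(e^\eta-1)/(1-\eta)\le\eta+2\eta^2$.
- If $c=-1$, then $p\ge\pi/(1+\eta)$, and $(1-e^{-\eta})/(1+\eta)\ge\eta-2\eta^2$.

Substituting (9) into the first part of Lemma 7 gives
$$p_{a,t}\le KT'(2\eta+7\eta^2)\le KT .$$
So Lemma 8 applies. Since $\sum_tq_t\le2T'$ and $K\ge\lambda/\eta^2$, it gives
$$
\frac1K\sum_{a,t}c_{a,t}q_t\le\frac{18\lambda\|Z\|_F^2}\eta+36\eta T' .
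$$
Substituting (9) into the second part of Lemma 7 gives
$$-\frac1K\sum_{a,t}c_{a,t}\pi_{a,t}\le7\eta T' .$$
Add the last two inequalities. ∎

We can now prove (3). Let $\pi_{a,t}$ be the point of $[1-\gamma,1+\gamma]$ nearest to $\hat p_{a,t}$. If $c_{a,t}=1$, then $\hat p_{a,t}<1+\gamma$, so $\hat p_{a,t}\le\pi_{a,t}$. If $c_{a,t}=-1$, then $\hat p_{a,t}>1-\gamma$, so $\hat p_{a,t}\ge\pi_{a,t}$. The sign condition of Lemma 10 therefore holds.

Given all the noise, the probability of a mistake on trial $t$ is
$$
\frac1K\sum_a\frac{\gamma-y_t(\pi_{a,t}-1)}{2\gamma}.
$$
If $c_{a,t}=0$, the numerator vanishes. Otherwise $c_{a,t}=y_t$, and by (1) the numerator equals $\gamma(1-y_tV_{i_tj_t})+c_{a,t}(q_t-\pi_{a,t})$. In both cases it is at most
$$\gamma[1-y_tV_{i_tj_t}]_++c_{a,t}(q_t-\pi_{a,t}).$$
On $\mathcal E$, Lemma 10 thus bounds the sum of the mistake probabilities by the first three terms of (3). By Lemma 9, the complement of $\mathcal E$ contributes at most $T'/T\le1$. This proves (3).

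The number of vectors is at most $K^2R(2K+1)$, and both $K$ and $R$ are $O(\lambda/\eta^2)$. ∎

### A.3 Proof for the Realizable Case

We follow the potential argument of [16], checking that each copy faces a sequence independent of its own randomness.

With $\eta=\gamma/88$, inequality (3) says that on a fixed realizable sequence of any length $T''\le T$, Algorithm 1 makes at most $T''/4+\Delta$ expected mistakes, where
$$
\Delta:=792\,\frac{\mathcal D}{\gamma^2}\log\frac{88T}\gamma+1 .
$$

Let $\varepsilon_{h,t}$ indicate that copy $h$ errs on trial $t$. Implement its decision to update as $\chi_{h,t}:=[\zeta_{h,t}\le\theta_{h,t}]$, where the $\zeta_{h,t}$ are independent and uniform on $[0,1]$.

Condition on the randomness of copies $1,\dots,h-1$ and on all $\zeta_{h',t}$ with $h'\le h$. This fixes the subsequence on which copy $h$ updates, and that subsequence is realizable. On it, copy $h$ is an ordinary run of Algorithm 1. Also, $\zeta_{h,t}$ is independent of $(\theta_{h,t},\varepsilon_{h,t})$. Hence
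$$
\mathbb E\sum_t\theta_{h,t}\big(\varepsilon_{h,t}-\tfrac14\big)=\mathbb E\sum_t\chi_{h,t}\big(\varepsilon_{h,t}-\tfrac14\big)\le\Delta .
$$
The identity $\Phi_{h-1}(e)=\frac34\Phi_h(e)+\frac14\Phi_h(e+1)$ gives
$$
\Phi_h(e_{h,t})-\Phi_{h-1}(e_{h-1,t})=\theta_{h,t}\big(\varepsilon_{h,t}-\tfrac14\big).
$$
By Hoeffding's inequality, $\Phi_0(0)\le e^{-J/8}\le1/T$. It follows that
$$\mathbb E\sum_t\Phi_h(e_{h,t})\le1+h\Delta\qquad\text{for all }0\le h\le J.$$
Since $\Phi_J(e_{J,t})$ indicates a mistake of the majority, we obtain $\mathbb E|\mathbb M|\le1+J\Delta$. This is (4).

The same identity gives $\theta_{h,t}\le4\Phi_{h-1}(e_{h-1,t})$. The expected total number of updates is therefore at most $4J(1+J\Delta)$. The number of vectors is $J$ times that of Algorithm 1. ∎

## B Proof of Proposition 2

Each vector takes part in one inner product with $x_t$ and one addition of a multiple of $x_t$. This gives the operation count in part 1.

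For part 2, store each vector as a linear combination of the instances that caused updates. The inner products $\langle x_{t'},x_t\rangle$ take two kernel evaluations each and are shared by all vectors.

It remains to bound the number of bits in part 1. We first bound the precision and then the magnitude of the stored numbers.

*Precision.* After each update, round the changed coordinates to a fixed grid, so that the error $\delta_{b,t}$ in each vector has norm at most
$$\nu:=\frac{\eta^2}{10\,T\sqrt{2KT}}.$$
This needs $O(\log(dT/\eta))$ fractional bits. Subtracting $\sum_{t'<t}\delta_{b,t'}$ from the stored vector turns the rounded chain into an exact chain with the same outputs and with noise
$$
\xi'_{b,t}=\xi_{b,t}+\sum_{t'<t}\langle\delta_{b,t'},x_t\rangle .
$$
We have $\|\xi'-\xi\|\le\sqrt{2KT}\,T\nu=\eta^2/10$.

Compare each rounded chain with the exact chain that has the same gates and the original noise. By (5) and Minkowski's inequality, the two values of $\sqrt{\hat p_{a,t}}$ differ by at most $\eta\sqrt{p_{a,t}}/10$. The gates below level $a$ are still independent of bank $a$, so the proof of Lemma 9 applies to the exact values. On the event of that lemma, rounding changes $\hat p_{a,t}$ by less than $\eta p_{a,t}/3$. Thus $\mathcal E$ holds for the rounded values, and Lemma 10 applies unchanged.

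*Magnitude.* Given the gates below level $a$, an exact output $s_{b,t}$ in bank $a$ has second moment at most $|\Omega|p_{b,t}$. Its rounded version differs from it by at most $\sqrt{|\Omega|p_{b,t}}$. By Markov's inequality and a union bound, with probability at least $1-1/T$ all outputs satisfy
$$|s_{b,t}|^2\le(T/\eta)^{O(1)}p_{b,t}.$$
On $\mathcal E$ we also have $p_{b,t}\le KT$. By (2), all stored coordinates are then at most $(T/\eta)^{O(1)}$ in magnitude. Truncating larger coordinates therefore adds at most one expected mistake.

Finally, Subsection A.3 uses only the bound (3), so (4) is preserved. ∎

## C Proof of Theorem 3

We use two facts about Gaussian measure.

- **Smallest singular value** [23, Theorem II.13]. An $N\times N'$ standard Gaussian matrix with $N\le N'$ has smallest singular value below $\sqrt{N'}-\sqrt N-\tau$ with probability at most $e^{-\tau^2/2}$.
- **Transportation inequality** [24]. The standard Gaussian measure $\mu$ satisfies $W_2^2(\nu,\mu)\le2\operatorname{KL}(\nu\|\mu)$ for every probability measure $\nu$. Taking $\nu$ to be $\mu$ conditioned on a closed set $F$ gives
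$$
\mathbb E_{g\sim\mu}\operatorname{dist}(g,F)^2\le2\log\frac1{\mu(F)} . \tag{10}
$$

The proof is a cut-and-paste argument. We fix the learner's states at the ends of $L$ blocks, and only afterwards choose the comparator and the blocks.

**Blocks.** A random block consists of independent standard Gaussian matrices $G,G'\in\mathbb R^{N\times16N}$ and independent uniform labels $y\in\{-1,1\}^N$. Call it *regular* if both matrices have smallest singular value at least $2\sqrt N$. By the first fact, this has probability at least $1-2e^{-N/2}\ge\frac12$.

For a regular block, the matrices $X:=\sqrt N\,G^+$ and $X':=\sqrt N\,G'^+$ have operator norm at most $\frac12$. When the block is played in position $l\in[L]$, its $t$th trial has label $y_t$ and features
$$
\phi_{l,t}:=[Xe_t;\tfrac12e_{(l,t)}],\qquad\psi_{l,t}:=[X'e_t;\tfrac12e_{(l,t)}].
$$
Here the $e_{(l,t)}$ are the coordinate vectors of $\mathbb R^{LN}$. After padding with zeros, these features lie in the unit ball of $\mathbb R^d$.

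**Candidates.** Let $H_1,\dots,H_N\in\{-1,1\}^N$ be the rows of a Hadamard matrix, and let $\odot$ denote the entrywise product. The *candidates* of a block are the $N$ pairs
$$
(u_a,v_a):=\Big(\frac{G^\top H_a}{\sqrt N},\ \frac{G'^\top(H_a\odot y)}{\sqrt N}\Big)\in\mathbb R^{32N},\qquad a\in[N].
$$
The vectors $H_a/\sqrt N$ are orthonormal, and so are the vectors $(H_a\odot y)/\sqrt N$. The candidates of a random block are therefore independent standard Gaussian vectors.

In a regular block, $GG^+=G'G'^+=I$, so every candidate explains the labels:
$$
\langle u_a,Xe_t\rangle=H_{a,t},\qquad\langle v_a,X'e_t\rangle=H_{a,t}\,y_t . \tag{11}
$$

**States.** Let $\sigma_0$ be the initial state. Given $\sigma_{l-1}$, start the learner in this state and play a random block in position $l$. Conditioned on any regular $G,G'$, the labels are independent fair coins, so the number of mistakes is $\operatorname{Bin}(N,\frac12)$. With probability at least $\frac14$, the block is thus regular and causes at least $N/2$ mistakes.

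There are $2^S$ states. Hence there is a state $\sigma_l$ such that the set $\mathcal B_l$ of these blocks that end in $\sigma_l$ has probability at least $2^{-S-2}$.

Any choice of one block from each of $\mathcal B_1,\dots,\mathcal B_L$ takes the learner through $\sigma_1,\dots,\sigma_L$ and causes at least $LN/2$ mistakes. It remains to make a choice with small quasi-dimension.

**A common comparator.** Let $F_l\subseteq\mathbb R^{32N}$ be the closure of the set of all candidates of all blocks in $\mathcal B_l$. If a random block lies in $\mathcal B_l$, then its $N$ independent candidates all lie in $F_l$. Therefore
$$\mu(F_l)^N\ge2^{-S-2}.$$
By (10) and the assumption on $S$,
$$
\mathbb E_{g\sim\mu}\Big[\|g\|^2+\sum_{l=1}^L\operatorname{dist}(g,F_l)^2\Big]\le32N+\frac{2L(S+2)\log2}{N}<34N .
$$
So there are a pair $(u,v)$ and, for each $l$, a block in $\mathcal B_l$ with a candidate $(u^l,v^l)$, such that
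$$
\|u\|^2+\|v\|^2+\sum_{l=1}^L\big(\|u^l-u\|^2+\|v^l-v\|^2\big)\le34N . \tag{12}
$$
Play these blocks, and let $X_l,X'_l$ be their matrices. Define
$$
\begin{aligned}
u^*&:=\big[u;\ 2X_1^\top(u^1-u);\ \dots;\ 2X_L^\top(u^L-u)\big],\\
v^*&:=\big[v;\ 2X_1'^\top(v^1-v);\ \dots;\ 2X_L'^\top(v^L-v)\big].
\end{aligned}
$$
Then $\langle u^*,\phi_{l,t}\rangle=\langle u^l,X_le_t\rangle$ and $\langle v^*,\psi_{l,t}\rangle=\langle v^l,X'_le_t\rangle$. By (11), both are $\pm1$ and their product is the label of the trial. Since $\|X_l\|,\|X'_l\|\le\frac12$, inequality (12) gives $\|u^*\|^2+\|v^*\|^2\le34N$.

The matrix with entries $\langle u^*,\phi_{l,t}\rangle\langle v^*,\psi_{l',t'}\rangle$ is a rank-one sign matrix, and hence is $(2,2)$-biclustered. The maps $A=u^{*\top}$ and $B=v^{*\top}$ form a $(1,34N)$-factorization of it. This proves the first statement.

**The memory bound.** Take $L=\lfloor68\alpha\rfloor+1$. If $d<8(L+16)$, then $d^2/\alpha^3=O(1)$ and there is nothing to prove. Otherwise let $N$ be the largest power of two with $(L+16)N\le d$. Then $N\ge8$, $LN\le d$ and $34N\le2d$. Since $LN/2>34\alpha N$, the first statement forces
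$$S+2>N^2/L=\Omega(d^2/\alpha^3).$$
∎

## D Proofs for Section 5

### D.1 Proof of Theorem 4

Let $M_0\ge1$ be the bound (4) on the expected mistakes of Algorithm 2. Put
$$
M:=\lceil20M_0\rceil,\qquad\beta:=\frac1{12\sqrt M},\qquad C:=\Big\lceil\frac{2\log T}\beta\Big\rceil,\qquad\varsigma(z):=\frac1{1+e^{-z}} .
$$
Then $C=O(\gamma^{-1}\sqrt{\mathcal D}\log^2(T/\gamma))$.

The algorithm works in phases. A phase starts $C$ fresh independent copies of Algorithm 2 and passes every trial to all of them. If they predict $\hat y^1_t,\dots,\hat y^C_t$, the algorithm predicts $+1$ with probability $\varsigma(\beta\sum_h\hat y^h_t)$. The phase ends when the algorithm has made $M$ mistakes in it, or when the sequence ends.

Fix a phase, and condition on the earlier history and on the adversary's randomness. Let $X\le M$ be the number of mistakes in the phase. Let $P$ be the joint law of the random seeds of the copies and the algorithm's predictions. Let $P_h$ be the same law when copy $h$ is still run but is left out of the vote.

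*One copy has little influence.* Suppose that the conditional probability of a mistake on some trial is $\varsigma(z)$ under $P$. Under $P_h$ it is $\varsigma(z\pm\beta)$. The relative entropy between these two Bernoulli laws is $\frac{\beta^2}2\varsigma'(z')$ for some $z'$ with $|z'-z|\le\beta$. This is at most $\frac{\beta^2}2e^\beta\varsigma(z)\le\beta^2\varsigma(z)$. By the chain rule,
$$\operatorname{KL}(P\|P_h)\le\beta^2\,\mathbb E_PX\le\beta^2M=\tfrac1{144}.$$
By Pinsker's inequality, $P$ and $P_h$ are within $\frac1{16}$ in total variation.

*Each copy is rarely wrong on the algorithm's mistakes.* Let $X_h\le M$ count the trials of the phase on which both the algorithm and copy $h$ err. Under $P_h$, the sequence is realizable and independent of the seed of copy $h$. Hence $\mathbb E_{P_h}X_h\le M_0$, and so
$$\mathbb E_PX_h\le M_0+M/16 .$$

*Counting mistakes.* If fewer than $C/4$ copies err on a trial, the algorithm errs with probability at most $e^{-\beta C/2}\le1/T$. Every other mistake is counted by at least $C/4$ of the $X_h$. Therefore
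$$
\mathbb E_PX\le1+\frac4C\sum_h\mathbb E_PX_h\le1+4M_0+\frac M4\le\frac M2 .
$$
By Markov's inequality, a further phase starts with probability at most $\frac12$. The expected number of phases is thus at most two, and the expected total number of mistakes is at most $M\le21M_0$. ∎

### D.2 Proof of Proposition 5

Let $\pi_{a,t}:=\min(\hat p_{a,t},2)$ and predict $\bar p_t:=\frac1K\sum_a\pi_{a,t}$.

Let $g_{a,t}\in[-1,1]$ be a subgradient of $f_t$ at $\pi_{a,t}$. If $\hat p_{a,t}>2$ and this subgradient is negative, replace it by zero. Since $q_t=\|Zx_t\|^2\le2$, the inequality
$$
f_t(\pi_{a,t})-f_t(q_t)\le g_{a,t}(\pi_{a,t}-q_t)
$$
survives the replacement.

Set $c_{a,t}:=-\operatorname{sign}(g_{a,t})$ with probability $|g_{a,t}|$, and $c_{a,t}:=0$ otherwise. This rule is local, and it satisfies $c_{a,t}(\hat p_{a,t}-\pi_{a,t})\le0$. Its coin is independent of $\hat p_{a,t}$. By convexity,
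$$
\mathbb E\sum_t\big(f_t(\bar p_t)-f_t(q_t)\big)\le\mathbb E\,\frac1K\sum_{a,t}c_{a,t}(q_t-\pi_{a,t}).
$$
On $\mathcal E$, Lemma 10 bounds the quantity inside the last expectation by $18\lambda\|Z\|_F^2/\eta+43\eta T$. Off $\mathcal E$ that quantity is at most $2T$, and by Lemma 9 this case has probability at most $1/T$. ∎
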